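\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\spn}{span}

\title{A Global Analysis of the Hybrid Input--Output Algorithm\\ for Gaussian Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard method of practical phase retrieval is Fienup's hybrid input--output (HIO) algorithm, a form of the Alternating Direction Method of Multipliers (ADMM). It is run from a random point, yet its known recovery guarantees are local. We prove a global guarantee for $m\ge n\log^C n$ real Gaussian measurements. For every fixed feedback parameter $\beta<1$ close enough to one, HIO started from an explicit random point comes within a small relative distance of the signal in $O(\log n)$ iterations. The customary error reduction steps then recover the signal exactly. When $\log^{-2}n\le1-\beta\le c/\sqrt{\log n}$, HIO alone terminates at the signal. The proof splits the discontinuous iteration exactly into a Douglas--Rachford scheme for a convex relaxation, with gain $1/\beta$, and an equidistributed remainder.
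\end{abstract}

\section{Introduction}

Phase retrieval asks for a vector $x\in\R^n$ given the magnitudes $y=|Ax|\in\R^m$. In imaging, where $A$ is of Fourier type, a standard solver is Fienup's hybrid input--output (HIO) algorithm~\cite{fienup}. One starts it at random, runs it with a feedback parameter $\beta$ a little below one, and usually finishes with some steps of error reduction (ER). HIO is a form of ADMM, or of Douglas--Rachford splitting~\cite{bcl,wen}. ER is the block coordinate descent method that remains when the dual variable is frozen at zero. Motivated in part by this practical success, Barmherzig and Sun~\cite{bs} proposed Gaussian phase retrieval as a test of whether nonconvex ADMM finds global minimizers. For a biconvex splitting, they proved local convergence with the dual variable frozen and the objective replaced by its expectation.

The general theory of nonconvex splitting~\cite{lp,wyz} yields stationary points, under smoothness assumptions that HIO does not satisfy. For phase retrieval, methods of Douglas--Rachford type are known to converge near a solution~\cite{cf,lb}. Levin and Bendory~\cite{lb} record their global convergence as open. Random initialization is understood for other algorithms: gradient descent with $n\,\mathrm{polylog}\,n$ measurements~\cite{ccfm}, ER with about $n^{3/2}$ complex measurements~\cite{zhang}, and approximate message passing with $O(n)$ measurements~\cite{csx}. HIO raises different difficulties. Its update is discontinuous, its dual variable has $m$ entries that sum the entire past, and an open set of initial points leads to periodic orbits (Lemma~\ref{lem:cycle}).

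We prove what is, to our knowledge, the first recovery guarantee for randomly initialized HIO in the Gaussian model. The dual variable is updated as usual, and the same $m\ge n\log^Cn$ measurements are used at every step. We show that the correlation with $x$ grows by a factor close to $1/\beta$ per iteration, all the way from order $n^{-1/2}$ to nearly one. Thus HIO comes close to $\pm x$ after about $\log n/(2\log(1/\beta))$ iterations. Theorem~\ref{thm:main} gives the precise statement and its consequences for exact recovery.

\section{A feasibility formulation and the ADMM algorithm}

Let $x\ne0$ be fixed, and let $A$ have i.i.d.\ standard Gaussian entries. Write $\V$ for its range, $P$ for the orthogonal projection onto $\V$, and $P^\perp=I-P$. Products, signs, absolute values and inequalities of vectors are entrywise, $\sgn0=1$, and $|\cdot|_2$ is the Euclidean norm. Consider the problem
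\[
\text{find } z\in\R^n,\ b\in\R^m\quad\text{such that}\quad |b|=y,\quad b=Az .
\]
ADMM with augmented Lagrangian $\lambda^T(Az-b)+\frac12|Az-b|_2^2$ and dual step $\beta$ reads
\[
b^k=y\sgn(Az^k+\lambda^k),\qquad z^{k+1}=A^\dagger(b^k-\lambda^k),\qquad \lambda^{k+1}=\lambda^k+\beta(Az^{k+1}-b^k).
\]
If $\lambda^0\perp\V$, then every $\lambda^k\perp\V$, and $u^k=Az^k+\lambda^k$ follows the HIO iteration
\begin{equation}\label{eq:hio}
b^k=y\sgn u^k,\qquad u^{k+1}=Pb^k+P^\perp(u^k-\beta b^k).
\end{equation}
Conversely, $z^k=A^\dagger u^k$ and $\lambda^k=P^\perp u^k$. Freezing $\lambda=0$ gives the ER map $z\mapsto A^\dagger(y\sgn Az)$.

The first lemma rules out convergence from almost every starting point. Here and below, ``with high probability'' means with probability $1-O(1/\log n)$. The lemmas are proved in the appendix.

\begin{lemma}\label{lem:cycle}
Let $\frac12\le\beta\le1$ and $m\ge Cn$, for a large absolute constant $C$. With high probability, there is a nonempty open set of points $u^0$ from which $(z^k)_{k\ge1}$ is periodic and never equals $\pm x$.
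\end{lemma}

We therefore specify the initial distribution. Put $L=\lceil\log^4n\rceil$ and
\begin{equation}\label{eq:init}
u^0=A\hat z+\beta\,y\,\xi,\qquad \xi=U+\bar\xi .
\end{equation}
The vector $\hat z$ has length $(1-\beta)^2|y|_2/\sqrt m$ and a uniformly random direction. Each $U_i$ is uniform on $[-1,1]$. Each $\bar\xi_i$ is zero with probability $1-L^{-4}$, and is otherwise uniform on $[-4L,4L]$. These choices are independent of each other and of $A$. So the start is a small random object plus uniform noise scaled by the data. The rare entries $\bar\xi_i\ne0$ serve only to keep the vectors $b^k$ quantitatively linearly independent.

\section{An exact reduction to a convex splitting}

By scaling, assume $|x|_2=1$. Put $t=Ax$, and equip $\R^m$ with $\ip{u}{u'}=u^Tu'/|y|_2^2$ and the associated norm $\|\cdot\|$. Then $\|t\|=\|y\|=1$. Let $w^k=u^k/\beta$ and $v^k=Az^k$. Note that $v^{k+1}=Pb^k$ has norm at most one. Iteration~\eqref{eq:hio} becomes
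\begin{equation}\label{eq:sd}
w^k=y\xi+\sum_{j\le k}s^j-\sum_{j<k}b^j,\qquad b^k=y\sgn w^k,
\end{equation}
where the \emph{inputs} $s^0=A\hat z/\beta$ and $s^k=v^k+(v^k-v^{k-1})/\beta$ lie in $\V$.

Each coordinate of~\eqref{eq:sd} is a one-bit sigma--delta quantizer. Such a quantizer is known to act as a circle rotation as long as it does not overflow~\cite{gray}. Here overflow does occur, and we keep track of it. Starting from $\nu^{-1}=y\bar\xi$ and $e^0=yU$, define
\begin{equation}\label{eq:clip}
c^k=\operatorname{clip}_{[-y,y]}(\nu^{k-1}+s^k),\qquad \nu^k=\nu^{k-1}+s^k-c^k,\qquad e^{k+1}=e^k+c^k-b^k .
\end{equation}

\begin{lemma}\label{lem:split}
For arbitrary inputs, $w^k-b^k=\nu^k+e^{k+1}$ and $|e^k|\le y$. If $y$, $\bar\xi$ and the inputs are held fixed while $U$ is drawn, then $e^k_i$ is uniform on $[-y_i,y_i]$.
\end{lemma}

We shall see that $Pe^k$ is negligible. Up to this error, $\bar w^k=c^k+\nu^k$ satisfies
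\[
\bar w^{k+1}=\beta^{-1}Pc^k+P^\perp(\bar w^k-c^k).
\]
This is the Douglas--Rachford iteration for $\V$ and the \emph{convex} box $\{|c|\le y\}$, with a gain $1/\beta$ on $\V$. The intersection of these sets is the feasible set of the PhaseMax relaxation~\cite{br,gs}, a thin neighborhood of the segment $[-t,t]$. The gain pushes outward in all directions, and the box resists in every direction except $\pm t$. Maximizing the norm over this set was proposed as a separate algorithm in~\cite{dtl}.

Since $c^k$ is a projection onto the box,
\begin{equation}\label{eq:normal}
\ip{\nu^k}{c^k-c}\ge0\qquad\text{whenever }|c|\le y .
\end{equation}
We will use the notation
\begin{gather*}
\kappa=\beta^{-1}-1,\qquad \eta=L^{-3},\qquad \alpha_k=\ip{t}{v^k},\qquad q^k=v^k-\alpha_kt,\qquad \pi_k=\alpha_k/\beta-\alpha_{k+1},\\
\mu^k=P^\perp\nu^{k-1},\qquad g^k=P^\perp c^k=\mu^k-\mu^{k+1},\qquad f_k=\|y\one_{\{\nu^k\ne0\}}\|^2 .
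\end{gather*}
Thus $\alpha_k$ is the signal component, $\pi_k$ is its deviation from geometric growth, and $f_k$ is the weight of the overflowing coordinates.

\section{Global convergence}

Fix an accuracy $\eps>0$. Throughout we assume
\begin{equation}\label{eq:regime}
m\ge n\log^{C_0}n,\qquad \beta_0\le\beta\le1-\log^{-2}n,
\end{equation}
where $C_0$ and $n$ are large and $1-\beta_0$ is small, depending on $\eps$. In particular $\kappa^2\ge1/L$ and $\eta\le\kappa^6$. Constants written $C$, or implied by $O(\cdot)$ and $\lesssim$, depend at most on $\eps$. They do not depend on $C_0$ or $\beta_0$.

The main result rests on four lemmas. The first describes how $\V$ meets the box.

\begin{lemma}\label{lem:geom}
With high probability the following hold, with absolute constants. We have $\min_iy_i\ge1/(m\log n)$, and $\|Az\|=(1+o(1))|z|_2$ uniformly in $z$. For all $\sigma\ge0$ and all $q\in\V$ with $q\perp t$ and $r=\|q\|>0$,
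\begin{equation}\label{eq:geom}
\frac{r^3}{C(r+\sigma)}-\eta r^2\le\|(\sgn(t)q-\sigma y)_+\|^2\le\frac{Cr^3}{r+\sigma}+\eta r^2 .
\end{equation}
For every set $S$ of coordinates, the vector $d=-2t\one_S$ satisfies
\begin{equation}\label{eq:small}
\|Pd\|^2\le C(\|d\|^{2/3}+\eta)\|d\|^2 .
\end{equation}
\end{lemma}

The second lemma collects what the random start provides.

\begin{lemma}\label{lem:equi}
With high probability the following hold.
\begin{enumerate}
\item[(i)] $\|Pe^k\|\le\eta$ and $\|e^k\|^2\le\frac13+\eta$ for all $k\le L+1$.
\item[(ii)] Let $X,X'\in\V$ be arbitrary with $\|X\|\le m^5$ and $\|X'\|\le2$. Let $\rho\in[0,2y)$ be the entrywise residue of $-\sgn(t)(y\xi+X)$ modulo $2y$, and let $\zeta=\sgn(t)X'$. Then
\[
\|\min(\rho,2y-\rho)\|^2\ge\tfrac13-\eta,\qquad \ip{2y}{(\zeta-\rho)_+}\le\tfrac12\|\zeta_+\|^2+\eta .
\]
\item[(iii)] $\|\nu^{-1}\|+\|s^0\|+\|v^0\|\lesssim\kappa^2$, $f_{-1}\le\eta$, and $L^{-2}\le\sqrt n\,|\alpha_0|\le L$.
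\end{enumerate}
\end{lemma}

Part (i) and Lemma~\ref{lem:split} give, for $k\le L$,
\begin{equation}\label{eq:parts}
c^k=\alpha_{k+1}t+q^{k+1}+g^k+O(\eta),\qquad
\nu^k=\pi_kt+(q^k/\beta-q^{k+1})+\mu^{k+1}+O(\eta).
\end{equation}
The error vectors lie in $\V$, and all components in $\V$ are bounded. Hence the errors change the inner products below by only $O(\eta)$.

The third lemma confines the iterates to a tube around the line through $t$. Its bound does not deteriorate with time, although the gain supplies energy at every step.

\begin{lemma}\label{lem:damp}
Assume the conclusions of Lemmas~\ref{lem:geom} and~\ref{lem:equi}. Let $0\le k\le L$, and suppose that $\alpha_0>0$ and $|\pi_j|\le\kappa\alpha_j/2$ for all $j<k$. Put $\Pi_k=\max_{j<k}|\pi_j|$, with $\Pi_0=0$. Then
\[
\max_{j\le k}\|q^j\|^3\lesssim\kappa^3+\kappa\Pi_k .
\]
If also $\alpha_k\le1-\eps$, then $|\ip{t}{s^k}|\le1-\eps/2$ and $f_k\lesssim\kappa^3+\kappa\Pi_k$.
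\end{lemma}

The error $\eta$ is far larger than the initial signal $\alpha_0$. The fourth lemma controls the signal component on its own scale.

\begin{lemma}\label{lem:resp}
With high probability, for every $k\le L$ such that $|\ip{t}{s^j}|\le1-\eps/2$ for all $j\le k$,
\begin{equation}\label{eq:resp}
|\pi_k|\le C\sum_{j=0}^k(f_j+\eta)\max_{i\le j}|\alpha_i|+\frac{L^C}{\sqrt m}.
\end{equation}
\end{lemma}

Let $\tau$ be the first $k$ with $|Az^k|_2\ge(1-\eps)|y|_2$. Since $|Az^k|_2^2+|b^{k-1}-Az^k|_2^2=|y|_2^2$, this is the first time the ADMM residual falls below a fixed level. Our main result follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0\in(0,\frac1{20}]$ such that, for every $\eps\in(0,\eps_0]$, there are $\beta_0<1$, $c_0>0$ and $C_0$ with the following property. Assume~\eqref{eq:regime}, and run HIO from~\eqref{eq:init}. With probability $1-O(1/\log n)$, there is $x_*\in\{x,-x\}$ for which:
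\begin{enumerate}
\item[(a)] $|z^\tau-x_*|_2\le2\eps|x|_2$, and
\[
\tau=\Big(\frac12+O(1-\beta)+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\frac{\log n}{\log(1/\beta)} .
\]
\item[(b)] ER started from $z^\tau$ reaches $x_*$ exactly in $O(\log m)$ steps.
\item[(c)] If $1-\beta\le c_0/\sqrt{\log n}$, then HIO, continued without any change, satisfies
\[
\sum_{k>\tau}|z^k-x_*|_2^2\le\frac{|x|_2^2}{1-\beta},\qquad\text{and}\qquad z^k=x_*\ \text{ for all }k\ge m^4 .
\]
\end{enumerate}
\end{theorem}

Part (b) is a routine local argument; compare~\cite{wald}. The substance lies in (a) and (c).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event that the lemmas hold for both $x$ and $-x$, and choose the sign of $x$ so that $\alpha_0>0$. By Lemma~\ref{lem:equi}(iii), we can take $C_0$ so large that the last term of~\eqref{eq:resp} is at most $\kappa^3\alpha_0$.

\emph{Part (a).} Let $k<\min(\tau,L)$, and suppose inductively that $|\pi_j|\le\kappa\alpha_j/2$ for $j<k$. Then $\alpha_{j+1}\ge(1+\kappa/2)\alpha_j$ for $j<k$, so
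\[
\kappa\sum_{j\le k}\alpha_j\lesssim\alpha_k\le1-\eps .
\]
Put $F_j=f_j+\kappa^3$. Lemmas~\ref{lem:damp} and~\ref{lem:resp} give, for all $j\le k$,
\[
|\pi_j|\lesssim\sum_{i\le j}F_i\alpha_i,\qquad F_j\lesssim\kappa^3+\kappa\sum_{i<j}F_i\alpha_i .
\]
The discrete Gronwall inequality yields $F_j\lesssim\kappa^3\exp(C\kappa\sum_{i\le k}\alpha_i)\lesssim\kappa^3$. Hence $|\pi_k|\le C\kappa^2\alpha_k$. For small $\kappa$ this closes the induction, and
\begin{equation}\label{eq:growth}
\alpha_{k+1}=\big(\beta^{-1}+O(\kappa^2)\big)\alpha_k\qquad\text{for }k<\min(\tau,L).
\end{equation}
As $\alpha_k\le1$ and $\kappa L\ge\log^2n$, we must have $\tau<L$. Lemma~\ref{lem:damp} with $k=\tau$ gives $\|q^j\|\lesssim\kappa$ for all $j\le\tau$. Therefore $\alpha_\tau\ge1-\eps-C\kappa$ and $\|v^\tau-t\|\le\eps+C\kappa$, which proves the distance bound. The formula for $\tau$ follows from~\eqref{eq:growth} and $\log(1/\alpha_0)=\frac12\log n+O(\log\log n)$.

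\emph{Part (b).} Let $v\in\V$ satisfy $\|v-t\|\le2\eps_0$, and put $d=y\sgn v-t$. On the support of $d$ we have $y\le|v-t|$, so $\|d\|\le2\|v-t\|$. The next ER iterate is $t+Pd$. By~\eqref{eq:small}, $\|Pd\|\le\frac12\|v-t\|$ if $\eps_0$ is small. After $O(\log m)$ steps every entry of the error is smaller than $\min_iy_i$, and then $d=0$.

\emph{Part (c).} We use the function
\[
V_k=\|\lambda^k/\beta\|^2+\|v^k-t\|^2/\beta-\tfrac13 .
\]
Since $b^j\equiv t$ modulo $2y$, equation~\eqref{eq:sd} shows that $w^k$ and $\lambda^k/\beta$ are each congruent to a vector $y\xi+X$ with $X\in\V$ and $\|X\|\lesssim k+1$. So Lemma~\ref{lem:equi}(ii) applies to both for $k\le m^4$. In particular,
\begin{equation}\label{eq:Vlow}
V_k\ge\|v^k-t\|^2-\eta .
\end{equation}

We first bound $V_\tau$. Taking $c=\alpha_{k+1}t$ in~\eqref{eq:normal} and using~\eqref{eq:parts} gives
\[
\|\mu^{k+1}\|^2+\|q^{k+1}\|^2\le\|\mu^k\|^2+\beta^{-2}\|q^k\|^2+C\eta .
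\]
Summing over $k<\tau$ gives $\|\mu^\tau\|^2\lesssim\kappa^3\tau\lesssim\kappa^2\log n\lesssim c_0^2$. Moreover $\lambda^\tau/\beta=\mu^\tau+P^\perp e^\tau$. By Lemma~\ref{lem:equi}(i) and part (a), $V_\tau\le\frac1{40}$ when $c_0$ is small.

Now let $\tau\le k<m^4$. Write $d=b^k-t$, $\sigma=1-\alpha_{k+1}$ and $r=\|q^{k+1}\|$. Then
\[
\|d\|^2=-2\ip td=2\sigma,\qquad Pd=v^{k+1}-t,\qquad \|Pd\|^2=\sigma^2+r^2\le4 .
\]
From $\lambda^{k+1}=\lambda^k-\beta P^\perp d$ and $\lambda^k=\beta w^k-(v^k-t)-t$ we obtain
\[
\|\lambda^{k+1}/\beta\|^2-\|\lambda^k/\beta\|^2=-2\ip{w^k}d+\tfrac2\beta\ip{v^k-t}{Pd}-2\kappa\sigma-\|Pd\|^2,
\]
and hence
\begin{equation}\label{eq:V1}
V_{k+1}-V_k\le-2\ip{w^k}d-2\kappa\sigma+(1+2\kappa)\|Pd\|^2 .
\end{equation}
On the support of $d$, the entries of $-\sgn(t)w^k$ are nonnegative, so they are at least their residues $\rho$. With $\zeta=-\sgn(t)Pd$, it follows that
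\[
\|Pd\|^2-\ip{w^k}d=\ip{Pd-w^k}{d}\le\ip{2y}{(\zeta-\rho)_+}\le\tfrac12\|Pd\|^2-\tfrac12\|\zeta_-\|^2+\eta .
\]
Here $\zeta_-=(\sgn(t)q^{k+1}-\sigma y)_+$. Thus~\eqref{eq:geom} and~\eqref{eq:V1} give
\begin{equation}\label{eq:V2}
V_{k+1}-V_k\le-2\kappa\sigma+2\kappa(\sigma^2+r^2)-\frac{r^3}{C(r+\sigma)}+C\eta ,
\end{equation}
where the fraction is read as zero if $r=0$.

Suppose $V_k\le\frac1{40}$. By~\eqref{eq:Vlow} and~\eqref{eq:V2}, $\sigma^2\le\frac1{40}+8\kappa+C\eta$, so $\sigma\le\frac14$. Considering $r\le\sigma$ and $r>\sigma$ separately, we see that the right side of~\eqref{eq:V2} is at most $-\kappa\sigma+C\eta$. If $\sigma\ge2C\eta/\kappa$, this gives
\begin{equation}\label{eq:V3}
V_{k+1}\le V_k-\kappa\sigma/2 .
\end{equation}
Otherwise $\sigma\lesssim\kappa^5$, and~\eqref{eq:small} gives $\|Pd\|^2\lesssim\kappa^{5/3}\sigma$. Then~\eqref{eq:V3} follows from~\eqref{eq:V1} and $\ip{w^k}d\ge0$. By induction, \eqref{eq:V3} holds for all $\tau\le k<m^4$, and therefore
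\[
\sum_{\tau<k\le m^4}(1-\alpha_k)\le\frac1{10\kappa}.
\]
Each step with $d\ne0$ contributes at least $2\min_iy_i^2/|y|_2^2\ge m^{-3}\log^{-2}n$ to this sum. There are thus at most $m^3\log^4n$ such steps, so $b^k=b^{k+1}=t$ for some $k<m^4-1$. Then $u^{k+2}=u^{k+1}$ is a fixed point with $z^{k+1}=x$. The bound on the sum of squares follows from $\|v^k-t\|^2\le2(1-\alpha_k)$.
\end{proof}

\section{Conclusion and future work}

For real Gaussian measurements, the dual variable of HIO turns the sign constraints into their convex relaxation, up to a remainder that the subspace barely sees. Choosing $\beta<1$ then amplifies the one direction along which the relaxation is long. This gives recovery from a random start with a nearly linear number of measurements.

Several questions remain. For fixed $\beta$ we prove that HIO reaches the signal's neighborhood, but exact recovery uses the final ER steps. We do not know whether they can be omitted. We have not optimized $\beta_0$, $C_0$ or the termination bound $m^4$, and the proof uses the particular distribution~\eqref{eq:init}. Complex and Fourier measurements would require a substitute for Lemma~\ref{lem:split}.

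\section{Appendix: Proofs of lemmas}

We use the following uniform law of large numbers, which combines~\cite[Theorem 2.2]{gj} with~\cite[Theorems 2.6.7 and 2.14.1]{vw}. Let $F_\Theta$ be functions indexed by $p$ real parameters, with $|F_\Theta|\le F$. Suppose that the relation $F_\Theta(Z)>r$ is a fixed Boolean combination of at most $N$ polynomial inequalities in $(\Theta,Z,r)$, each of degree at most $N$. Then, for i.i.d.\ $Z_i$,
\begin{equation}\label{eq:ulln}
\E\sup_\Theta\Big|\frac1m\sum_{i=1}^mF_\Theta(Z_i)-\E F_\Theta\Big|\lesssim(\E F^2)^{1/2}\sqrt{\frac{p\log(2N)}m}.
\end{equation}
By Markov's inequality, $L$ times this bound holds with high probability. Likewise $|y|_2^2/m=1+O(L/\sqrt m)$, so $\ip\cdot\cdot$ is an empirical mean up to this factor.

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
With high probability $\max_iP_{ii}\lesssim(n+\log m)/m$, so every $P_{ii}<\frac15\le\beta/(2+\beta)$. Let $b$ minimize $|Pb|_2$ subject to $|b|=y$. Flipping one sign shows that $b_i(Pb)_i\le P_{ii}y_i^2$. In particular $|Pb|_2<|y|_2$. It also follows that
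\[
u=\tfrac\beta2P^\perp b-Pb=\tfrac\beta2b-(1+\tfrac\beta2)Pb
\]
satisfies $b_iu_i>0$ for all $i$. For all small $\delta$, iteration~\eqref{eq:hio} therefore maps $u+\delta$ to $-u+P^\perp\delta$, and the latter to $u+P^\perp\delta$. So $Az^k$ alternates between $Pb$ and $-Pb$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Summing~\eqref{eq:clip} and comparing with~\eqref{eq:sd} gives $w^k=\nu^k+c^k+e^k$, which is the stated identity. Fix a coordinate, and assume $|e^k|\le y$. If $\nu^k\ne0$, then $|\nu^k+c^k|>y$, so $b^k=c^k$ and $e^{k+1}=e^k$. If $\nu^k=0$, then $|w^k|\le2y$ and $e^{k+1}=w^k-y\sgn w^k\in[-y,y]$. Finally, $e^k\equiv yU+\sum_{j<k}(c^j-y)$ modulo $2y$. For fixed inputs the $c^j$ do not depend on $U$, so $e^k$ is uniform.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
The first two assertions are standard. By homogeneity, assume $r=1$. Then $q=Az$ with $|x^Tz|+\big||z|_2-1\big|\lesssim\sqrt{n/m}$. For a fixed unit vector $z\perp x$, the population version of the middle term of~\eqref{eq:geom} is
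\[
\E(\gamma-\sigma|\gamma'|)_+^2\asymp(1+\sigma)^{-1},
\]
where $\gamma,\gamma'$ are independent standard Gaussians. For $|z|_2\le2$ the summands are uniformly subexponential, and $\|(\sgn(t)Az-\sigma y)_+\|$ is $O(1)$-Lipschitz in $(z,\sigma)$. Bernstein's inequality on a net of size $(C/\eta)^{O(n)}$ gives a uniform error at most $\eta/2$ for $\sigma\le C/\eta$. Larger $\sigma$ follow by monotonicity.

For~\eqref{eq:small}, use $|q|\le(|q|-\sigma y)_++\sigma y$ and apply~\eqref{eq:geom} to $\pm q$. This gives
\[
\|q\one_S\|^2\lesssim(1+\sigma)^{-1}+\eta+\sigma^2\|d\|^2 .
\]
Take $\sigma=\|d\|^{-2/3}$. Since also $\|t\one_S\|=\|d\|/2$, every unit vector $v\in\V$ has $\|v\one_S\|^2\lesssim\|d\|^{2/3}+\eta$. Now use $\|Pd\|=\sup_v\ip{v\one_S}d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equi}]
Let $a$ denote a row of $A$. The net argument above shows two facts, uniformly over $|z|_2\le3$. Clipping the entries of $Az$ at $\pm L$ changes it by $o(\eta)$ in norm. Also, $\|(\sgn(t)Az)_+\|^2$ is within $o(\eta)$ of its population value. We may therefore clip $a^Tz$ below, and obtain envelopes $F$ with $\E F^2\lesssim L^2$.

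(i) Treat the inputs as $s^j=Az_j$ with free parameters $z_0,\dots,z_L\in\R^n$. Consider the functions $\operatorname{clip}(a^Tz)\,e^k$ and $(e^k)^2$ of one row. For fixed parameters their means are $0$ and $\frac13$, by Lemma~\ref{lem:split}. The recursion has $2^{O(L)}$ branches, so~\eqref{eq:ulln} applies with $p=O(nL)$ and $\log N=O(L)$. The error is at most $L^C\sqrt{n/m}=o(\eta)$, uniformly over all inputs, including the actual ones.

(ii) Write $X=Az'$. For fixed $z'$ and given $a$, the residue $\rho$ is uniform on $[0,2y)$. Hence the conditional mean of $\min(\rho,2y-\rho)^2$ is $y^2/3$, and that of $2y(\zeta-\rho)_+$ is at most $\zeta_+^2/2$. Multiply both functions by $\one_{\{|a^Tz'|\le m^8y\}}$. Given the lower bound on $\min_iy_i$, this changes no sample value, and it changes the means by $o(\eta)$. The residue now has $m^{O(1)}$ branches. So~\eqref{eq:ulln} gives an error at most $L^C\sqrt{n\log m/m}=o(\eta)$.

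(iii) Chebyshev's inequality gives $\|\nu^{-1}\|^2\lesssim L^{-2}\le\kappa^4$, $f_{-1}\lesssim L^{-4}$, and $\alpha_0=x^T\hat z+O(L/\sqrt m)$. We have $|\hat z|_2\asymp\kappa^2$ and $v^0=A\hat z+\beta P(\nu^{-1}+e^0)$. Finally, with high probability $\sqrt n\,|x^T\hat z|/|\hat z|_2$ lies between $1/\log n$ and $\log n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:damp}]
The hypothesis gives $0<\alpha_0\le\dots\le\alpha_k\le1$ and $\Pi_k\le\kappa$. Set
\[
R=\max\big(\kappa,\max_{j\le k}\|q^j\|\big),\qquad E=R^2+\Pi_k,\qquad \Delta^j=q^{j+1}-q^j,\qquad W_j=\|\Delta^j\|^2+\|g^j\|^2,
\]
and $W=\max_{j<k}W_j$. Steps 1--3 show that $W\lesssim\kappa E$. If $k=0$, put $W=0$ and go to Step 4.

\emph{Step 1: the overflow moves at most diffusively.} We claim that
\begin{equation}\label{eq:holder}
\|\mu^i-\mu^j\|^2\lesssim E\,|i-j|\qquad(0\le i,j\le k).
\end{equation}
Taking $c=c^l$ and $c=0$ in~\eqref{eq:normal} and using~\eqref{eq:parts}, we get
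\begin{equation}\label{eq:sub}
\ip{\mu^{j+1}}{g^j-g^l}\ge-CE,\qquad \ip{\mu^{j+1}}{g^j}\ge-CE\qquad(j,l<k).
\end{equation}
The second inequality gives $\|\mu^j\|^2\lesssim E(j+1)$. The first says that $g^j=\mu^j-\mu^{j+1}$ is a $CE$-subgradient at $\mu^{j+1}$ of the convex function $H(\mu)=\max_{l<k}\ip{g^l}\mu$.

Let $p^0=\mu^j,p^1,\dots$ be the exact proximal iteration, so that $p^s-p^{s+1}\in\partial H(p^{s+1})$. Adding the two subgradient inequalities shows that $\|p^s-\mu^{j+s}\|^2$ increases by at most $CE$ per step. Hence
\begin{equation}\label{eq:track}
\|p^s-\mu^{j+s}\|^2\lesssim Es .
\end{equation}
The step lengths $\ell_s=\|p^s-p^{s+1}\|$ are nonincreasing, and $H(p^s)-H(p^{s+1})\ge\ell_s^2$. So for $s<N$,
\[
\|p^s-p^N\|^2-\|p^{s+1}-p^N\|^2\ge\ell_s^2+2\big(H(p^{s+1})-H(p^N)\big)\ge(2(N-s)-1)\ell_{N-1}^2 .
\]
Summing gives $N\ell_{N-1}\le\|p^0-p^N\|$, a form of the classical estimate in~\cite{guler}. In particular,
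\[
\|p^{5N}-p^{4N}\|\le\tfrac14\|p^{4N}-p^0\| .
\]

Let $K$ be the maximum of $\|\mu^{i+N}-\mu^i\|/\sqrt N$ over $0\le i<i+N\le k$, attained at $(i,N)$. If $i<4N$, the bound on $\|\mu^j\|$ gives $K^2\lesssim E$. Otherwise start the proximal iteration at $\mu^{i-4N}$. By~\eqref{eq:track},
\[
K\sqrt N\le\tfrac14K\sqrt{4N}+C\sqrt{EN}.
\]
Again $K^2\lesssim E$, which proves~\eqref{eq:holder}.

\emph{Step 2: second differences are small.} By~\eqref{eq:normal}, $\ip{\nu^j-\nu^{j-1}}{c^j-c^{j-1}}\ge0$. For $1\le j<k$, expanding with~\eqref{eq:parts} gives
\[
W_j+\|\Delta^j-\Delta^{j-1}\|^2\le W_{j-1}+2\kappa W+2(\pi_j-\pi_{j-1})(\kappa\alpha_j-\pi_j)+C\eta .
\]
Over any interval, the terms containing $\pi$ sum to at most $C\kappa\Pi_k$. To see this, sum $\alpha_j(\pi_j-\pi_{j-1})$ by parts, using that $\alpha_j$ is monotone, and note that $-2\pi_j(\pi_j-\pi_{j-1})\le\pi_{j-1}^2-\pi_j^2$.

Choose $l<k$ with $W_l=W$, and let $M=\lfloor1/(8\kappa)\rfloor$. For $\max(0,l-M)\le i\le l$ we obtain
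\[
W+\sum_{j=i+1}^l\|\Delta^j-\Delta^{j-1}\|^2\le W_i+W/4+C\kappa E .
\]
We may assume $C\kappa E\le W/4$, since otherwise $W\lesssim\kappa E$ already. Then $W_i\ge W/2$ for all these $i$, and the sum is at most $W$. If $l<M$, Lemma~\ref{lem:equi}(iii) gives $W\le2W_0\lesssim\kappa^4\le\kappa E$. So assume $l\ge M$. Summation by parts yields
\begin{equation}\label{eq:kin}
\sum_{j=l-M}^l\|\Delta^j\|^2=\sum_{j=l-M}^l\ip{q^{j+1}-q^j}{\Delta^j}\lesssim R^2+R\sqrt{MW}.
\end{equation}

\emph{Step 3: the residuals are small.} Put $H_j=\ip{\mu^{j+1}}{g^j}$. Expanding $\ip{\nu^{j-1}}{c^{j-1}-c^j}\ge0$ gives
\begin{equation}\label{eq:vir}
\|g^j\|^2\le H_{j-1}-H_j+\Pi_k(\alpha_{j+1}-\alpha_j)+(\kappa R+\|\Delta^{j-1}\|)\|\Delta^j\|+C\eta .
\end{equation}
By~\eqref{eq:sub},
\[
H_i-H_l\le\ip{g^i}{\mu^{i+1}-\mu^{l+1}}+CE\le\tfrac12\big(\|\mu^i-\mu^{l+1}\|^2-\|\mu^{i+1}-\mu^{l+1}\|^2\big)+CE .
\]
Average this over $l-M\le i\le l-M/2$ and apply~\eqref{eq:holder}. Some such $i$ then has $H_i-H_l\le CE$. Sum~\eqref{eq:vir} over $i<j\le l$ and use~\eqref{eq:kin} to get
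\[
MW/4\le\sum_{j=i+1}^lW_j\lesssim E+R\sqrt{MW}.
\]
Hence $MW\lesssim E$, that is, $W\lesssim\kappa E$.

\emph{Step 4: conclusion.} Since $\sgn(t)c^j\le y$ and $\alpha_{j+1}\ge0$, equation~\eqref{eq:parts} gives
\[
\|(\sgn(t)q^{j+1}-y)_+\|\le\|g^j\|+C\eta\qquad(j<k).
\]
By~\eqref{eq:geom}, $R^3\lesssim\kappa^3+W\lesssim\kappa R^2+\kappa\Pi_k$. Therefore $R^3+W\lesssim\kappa^3+\kappa\Pi_k$, which proves the first assertion.

Now let $\alpha_k\le1-\eps$. The increments of $\alpha_j$ lie in $[0,3\kappa/2]$. So $s^k=\ip t{s^k}t+\tilde q$ with $|\ip t{s^k}|\le1-\eps/2$ and $\|\tilde q\|\lesssim R$. At a coordinate where $\nu^k\ne0$, either $|s^k|>y$ or $\nu^{k-1}\ne0$. In the first case,
\[
\eps y/4\le(|\tilde q|-\eps y/4)_+ .
\]
In the second case, if $k\ge1$, we have $|c^{k-1}|=y$, and hence
\[
\eps y/2\le(|q^k|-\eps y/2)_++|c^{k-1}-v^k| .
\]
If $k=0$, the second case has total weight $f_{-1}\le\eta$. By~\eqref{eq:geom} and~\eqref{eq:parts}, $f_k\lesssim R^3+W+\eta$, as required.
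\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resp}]
We reveal $\V$ one direction at a time. This is the conditioning technique of~\cite{bolt,lu}, which was applied to randomly initialized message passing in~\cite{lfw,csx}. HIO has no correction term to cancel the resulting memory, and we control that memory by a change of measure.

\emph{Step 1: revealing the subspace.} Let $h_0=\gamma_0$ be the image under $A$ of the normalized component of $\hat z$ orthogonal to $x$. Put $\mathcal E_0=\spn(t,h_0)$. The algorithm applies $P$ successively to
\[
\phi_1=y\xi,\quad\phi_2=b^0,\quad\phi_3=b^1,\quad\dots
\]
For $j=1,\dots,L+1$ we construct $P$-invariant subspaces $\mathcal E_j\ni\phi_j$ with $\mathcal E_j\cap\V=\spn(t,h_0,\dots,h_j)$. Given everything revealed so far, $\V\cap\mathcal E_j^\perp$ will be a uniformly random subspace of $\mathcal E_j^\perp$.

The vector $\phi_j$ is determined by the earlier stages. Let $\psi$ be its component orthogonal to $\mathcal E_{j-1}$, normalized so that $|\psi|_2=1$. If that component vanishes, take any unit vector in $\mathcal E_{j-1}^\perp$ determined by the past. By rotation invariance,
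\[
P\psi=\delta\psi+\sqrt{\delta(1-\delta)}\,\psi',
\]
where $\E\delta\lesssim n/m$, and $\psi'$ is uniform on the unit sphere of $(\mathcal E_{j-1}+\R\psi)^\perp$, independently of $\delta$. On an enlarged probability space, write $\psi'=Q\gamma_j/|Q\gamma_j|_2$. Here $Q$ projects onto this complement, and $\gamma_j\sim N(0,I_m)$ is independent of the past. Define
\[
h_j=Q\gamma_j+|Q\gamma_j|_2\sqrt{\delta/(1-\delta)}\;\psi,\qquad \mathcal E_j=\mathcal E_{j-1}+\spn(\psi,h_j).
\]
The vector $h_j$ is a multiple of $P\psi$, so $\mathcal E_j$ has the required properties.

The $m$ rows of $(t,U,\bar\xi,\gamma_0,\dots,\gamma_{L+1})$ are i.i.d. By Markov's inequality, with high probability we have, for all $j\ge1$,
\begin{equation}\label{eq:h}
h_j\perp\mathcal E_{j-1},\qquad h_j-\gamma_j\in\mathcal E_{j-1}+\R\psi,\qquad \|h_j-\gamma_j\|\lesssim L\sqrt{n/m}.
\end{equation}
With high probability we also have $\|\gamma_j\|=1+o(1)$ and $|\ip t{\gamma_j}|+|\ip t{\phi_1}|\le L^2/\sqrt m$ for all $j\ge0$. Thus $t,h_0,h_1,\dots$ is an almost orthonormal system. The input $s^k$ has norm at most $4$ and lies in $\spn(t,h_0,\dots,h_{k+1})$.

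\emph{Step 2: a scalar model.} Consider one row $(t,U,\bar\xi,\gamma_0,\dots,\gamma_{L+1})$, with $y=|t|$ and $h_0=\gamma_0$. For deterministic parameters $\Theta=(\chi,\Gamma,\theta,\theta',\theta'')$, define scalars recursively by~\eqref{eq:sd}, \eqref{eq:clip} and
\begin{equation}\label{eq:model}
s^k=\chi_kt+\sum_{l\le k+1}\Gamma_{kl}h_l,\qquad h_j=\gamma_j+D_j,\qquad D_j=\theta_jt+\sum_{l<j}\theta'_{jl}h_l+\sum_{l\le j}\theta''_{jl}\phi_l ,
\end{equation}
for $0\le k\le L$ and $1\le j\le L+1$. Call $\Theta$ \emph{admissible} if $|\chi_k|\le1-\eps/3$ and $\sum_l\Gamma_{kl}^2\le25$ for all $k$, and all entries of $\theta,\theta',\theta''$ are bounded by
\[
\vartheta=L^{C_1}\sqrt{n/m}.
\]
The constant $C_1=C_1(\eps)$ is fixed in Step 3. By the choice of $C_0$, we may make $\vartheta$ smaller than any fixed power of $1/L$.

Write $\E_\Theta$ for expectation in this model. Write $\E_0$ for expectation when the $h_j$ are instead standard Gaussians, independent of each other and of $(t,U,\bar\xi)$, with the same $\chi$ and $\Gamma$. Each $D_j$ is a function of $t,\xi,h_0,\dots,h_{j-1}$. So the first law has density
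\[
\Lambda=\exp\sum_j\big(D_jh_j-D_j^2/2\big)
\]
with respect to the second. Put $\varrho^2=t^2+\sum_jh_j^2$. All variables of the model are bounded by $L^C\varrho$, and $|D_j|\le L^C\vartheta\varrho$. Consequently,
\begin{equation}\label{eq:lik}
|\Lambda-1|\le L^C\vartheta\,\varrho^2\exp(L^C\vartheta\varrho^2).
\end{equation}
It follows that $|\E_\Theta F-\E_0F|\le L^C\vartheta$ whenever $|F|\le L^C\varrho^2$.

Apply~\eqref{eq:ulln} to products of two model variables and to the functions $y^2\one_{\{\nu^k\ne0\}}$. Here $p=O(L^2)$ and $\log N=O(L)$, and $L^C(t^2+\sum_j\gamma_j^2)$ is an envelope. With high probability, all these empirical means are within $L^C/\sqrt m$ of their $\E_\Theta$-means, simultaneously for all admissible $\Theta$.

\emph{Step 3: linear independence.} We claim that under $\E_0$ the Gram matrix of
\[
t,\ h_0,\dots,h_{L+1},\ y\xi,\ b^0,\dots,b^L
\]
has least eigenvalue at least $2L^{-C_1}$, for some $C_1(\eps)\ge4$. This statement does not involve $\vartheta$.

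With probability at least $\frac12$, all the sums $\sum_l\Gamma_{kl}h_l$ are $O(\sqrt{\log L})$. They are independent of $y$. So with probability at least $L^{-C}$ we have $y\ge1$ and $|s^k|\le(1-\eps/6)y$ for all $k$. Fix such $(t,h)$. Put $T_{-1}=-1$ and $T_k=k-y^{-1}\sum_{j\le k}s^j$, so that $\eps/6\le T_k-T_{k-1}\le2$.

Let $\xi\in(T_{j-1},T_j)$. Then $b^0=\dots=b^{j-1}=y$ and $w^j=y(\xi-T_j)\in(-2y,0)$. Replacing $\xi$ by $\xi+2$ changes $b^j$ from $-y$ to $y$ and leaves $w^j-b^j$ unchanged. It therefore changes no other $b^k$. If $\xi\in(T_L,T_L+1)$, the replacement changes no $b^k$ at all.

Now let $\Psi=\Psi_0+\omega_*y\xi+\sum_k\omega_kb^k$, where $\Psi_0$ is linear in $(t,h)$. On the intervals just described, $\Psi(\xi+2)-\Psi(\xi)$ equals $2y(\omega_*+\omega_j)$ and $2y\omega_*$, respectively. The density of $\xi$ is at least $L^{-5}/8$ on $[-3L,3L]$. Hence
\[
\E_0\Psi^2\ge L^{-C}\bar\omega^2,\qquad\text{where }\bar\omega=\max(|\omega_*|,\max_k|\omega_k|).
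\]
The coefficient vector of $\Psi_0$ has Euclidean norm $(\E_0\Psi_0^2)^{1/2}\le(\E_0\Psi^2)^{1/2}+CL\bar\omega$. This proves the claim. By Step 2, the empirical Gram matrix has least eigenvalue at least $L^{-C_1}$, for every admissible $\Theta$.

\emph{Step 4: the trajectory is an instance of the model.} Let $k$ be as in the lemma. We show that one admissible $\Theta$, applied to each row, reproduces $h_0,\dots,h_{k+1}$ and $s^0,\dots,s^k$. Unused parameters are set to zero.

By Step 1, the coefficients of $s^j$ in the system $t,h_0,h_1,\dots$ are admissible for $j\le k$, and
\begin{equation}\label{eq:chi}
|\chi_j|\le|\ip t{s^j}|+L^C/\sqrt m\le4\max_{i\le j}|\alpha_i|+L^C/\sqrt m .
\end{equation}
Suppose $h_0,\dots,h_{j-1}$ have been reproduced, where $j\le k+1$. Then so have $\phi_1,\dots,\phi_j$. By Step 3, these vectors and $t$ are linearly independent. In particular the degenerate case of Step 1 has not occurred, and they span $\mathcal E_{j-1}+\R\psi$. By~\eqref{eq:h} and Step 3, the coefficients of $h_j-\gamma_j$ in this basis are at most $CL^{1+C_1/2}\sqrt{n/m}\le\vartheta$. This completes the induction.

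Take the inner product of $h_j=\gamma_j+D_j$ with $t$. Since $h_l\perp t$ for $l\ge1$, and $\ip t{\phi_l}=\alpha_{l-1}$ for $l\ge2$, we get the sharper bound
\begin{equation}\label{eq:theta}
\max_j|\theta_j|\le L^C\Big(\vartheta\max_{i\le k}|\alpha_i|+\frac1{\sqrt m}\Big).
\end{equation}

\emph{Step 5: the response to the signal.} Put $Y=w^k-b^k$, so that $\pi_k=\ip tY$. By Steps 2 and 4, it remains to bound $\E_\Theta[tY]$ for a deterministic admissible $\Theta$. Write $\bar\chi=\max_j|\chi_j|$ and $\bar\theta=\max_j|\theta_j|$.

Regard all variables as functions of $(t,U,\bar\xi,h)$. Let a superscript $\circ$ denote their values when $\chi$ and $\theta$ are set to zero, with $\Gamma,\theta',\theta''$ unchanged. Both $Y^\circ$ and $\Lambda^\circ$ are even in $t$. Therefore
\begin{equation}\label{eq:two}
\E_\Theta[tY]-\E_0[tY]=\E_0[t(Y-Y^\circ)(\Lambda-1)]+\E_0[tY^\circ(\Lambda-\Lambda^\circ)].
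\end{equation}
Let $\mathcal N$ be the event that $b^j\ne(b^j)^\circ$ for some $j\le L$. A first disagreement at time $j$ requires $|(w^j)^\circ|\le(L+1)\bar\chi y$. Given $(t,h)$, the variable $(w^j)^\circ/y$ is uniform modulo one. So $\mathcal N$ has conditional probability at most $2(L+1)^2\bar\chi$.

On $\mathcal N$, bound both $\Lambda-1$ and $\Lambda^\circ-1$ by~\eqref{eq:lik}. Off $\mathcal N$, we have $|Y-Y^\circ|\le(L+1)\bar\chi y$ and $D_j-D_j^\circ=\theta_jt$. The latter gives $|\Lambda-\Lambda^\circ|\le L^C\bar\theta\varrho^2\exp(L^C\vartheta\varrho^2)$. Inserting these bounds into~\eqref{eq:two} yields
\begin{equation}\label{eq:change}
|\E_\Theta[tY]-\E_0[tY]|\le L^C(\vartheta\bar\chi+\bar\theta).
\end{equation}

Under $\E_0$ the inputs are independent of $U$, so Lemma~\ref{lem:split} gives $\E_0[tY]=\E_0[t\nu^k]$. Let $\tilde\nu^j$ be $\nu^j$ with $t$ replaced by $-t$. The map from $\nu^{j-1}+s^j$ to $\nu^j$ is $1$-Lipschitz. Thus $|\nu^j-\tilde\nu^j|$ increases by at most $2y|\chi_j|$ at step $j$, and it vanishes if $\nu^j=\tilde\nu^j=0$. Hence
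\[
|\nu^k-\tilde\nu^k|\le2y\sum_{j\le k}|\chi_j|\big(\one_{\{\nu^j\ne0\}}+\one_{\{\tilde\nu^j\ne0\}}\big).
\]
By the symmetry of $t$,
\begin{equation}\label{eq:sym}
|\E_0[t\nu^k]|=\tfrac12\big|\E_0[t(\nu^k-\tilde\nu^k)]\big|\le2\sum_{j\le k}|\chi_j|\,\E_0\big[y^2\one_{\{\nu^j\ne0\}}\big].
\end{equation}
For the parameters found in Step 4, Step 2 bounds the last expectation by $2f_j+\eta$. Combining~\eqref{eq:chi}, \eqref{eq:theta}, \eqref{eq:change} and~\eqref{eq:sym}, and using $L^C\vartheta\le\eta$, proves~\eqref{eq:resp}.
\end{proof}

\end{document}
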